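\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\SS{\mathbb{S}}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\h{\hfill$\triangle$\vspace*{0.05in}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
\vspace*{0.3in}
{\bf EUCLIDEAN NORMS MINIMIZE THE DECOUPLING CONSTANT\\
OF THE GENERALIZED HERON PROBLEM}\\[2ex]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} The generalized Heron problem asks for a point of a closed, possibly nonconvex, set that minimizes a sum of distances to $n$ closed sets. It can be split into $n$ two-set Heron problems linked by a free point and a penalty parameter. We study the least parameter $\kappa(X)$ that makes this splitting exact for all data in a Banach space $X$. Our main result is that, among the normed spaces of a given dimension $m\ge2$, the Euclidean space is the unique minimizer of $\kappa$. It rests on an affine isoperimetric inequality. Every convex body in $\R^m$ with the origin in its interior carries a probability measure whose mean distance, in the gauge of the body, is at least the mean distance of two random points of the Euclidean unit sphere. Centered ellipsoids are the only bodies for which this bound cannot be exceeded, and the inequality comes with a stability estimate. The proof puts the graph of the duality mapping into a balanced position by a pseudo-orthogonal transformation. We also show that the largest value of $\kappa$ in dimension $m$ lies between $2-2/2^m$ and $2-2/(2^m+2)$, and we compute $\kappa$ for the infinite-dimensional spaces $L^p$, $1\le p<\infty$.}

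\section{Introduction and Problem Formulation}

Heron's classical problem is to find the shortest path between two points that touches a given line. Mordukhovich, Nam and Salinas \cite{mns} replaced the points and the line by arbitrary closed sets. In its weighted distance form, their {\em generalized Heron problem} reads
\begin{equation}\label{heron}
\mbox{minimize }\;D(x):=\sum_{i=1}^n\mu_i\,d(x;\Omega_i)\;\mbox{ subject to }\;x\in\Omega.
\end{equation}
Here $\Omega,\Omega_1,\ldots,\Omega_n$ are nonempty closed subsets of a real Banach space $X\ne\{0\}$, the weights $\mu_i>0$ sum to one, and $d(x;Q):=\inf_{y\in Q}\|x-y\|$. For $\Omega=X$ this is the generalized Fermat-Torricelli problem of \cite{mn}. The theory in \cite{mns} is largely concerned with the effect of the constraint, which need not be convex, and with general geometries of the distance. Here we measure the global effect of the constraint and determine the geometry for which it is smallest.

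Give each target its own point $w_i\in\Omega$ and tie these points to a free point $z$. For $\kappa>0$ this leads to the {\em decoupled problem}
\begin{equation}\label{dec}
\mbox{minimize }\;\sum_{i=1}^n\mu_i\big[d(w_i;\Omega_i)+\kappa\|w_i-z\|\big]\;\mbox{ over }\;z\in X,\;w_1,\ldots,w_n\in\Omega.
\end{equation}
Decoupling of this kind is a standard device of variational analysis; see \cite{bz}. For fixed $z$, problem \eqref{dec} falls apart into $n$ Heron problems with the two targets $\{z\}$ and $\Omega_i$. What remains is an unconstrained problem in $z$. We call the decoupling {\em exact} if \eqref{heron} and \eqref{dec} have the same infimum. The {\em decoupling constant} $\kappa(X)$ is the infimum of those $\kappa$ for which it is exact for all $n$, all weights and all closed sets. An elementary argument identifies $\kappa(X)$ with the worst ratio between the Heron and the Fermat-Torricelli values when the targets are points and $\Omega$ consists of these points. This quantity is known in computational geometry as the {\em star Steiner ratio}.

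Let $c_m$ be the mean distance between two independent uniform points of the Euclidean unit sphere $\SS^{m-1}\subset\R^m$. Thus $c_2=4/\pi$, $c_3=4/3$, and $c_m$ increases to $\sqrt2$. Our main result (Theorem~\ref{main}) is that every normed space $X$ of dimension $m\ge2$ satisfies
\begin{equation}\label{intro1}
\kappa(X)\ge c_m,\;\mbox{ with equality if and only if $X$ is Euclidean}.
\end{equation}

Behind \eqref{intro1} stands an inequality of convex geometry. It holds for every {\em dynamics} in the sense of \cite{mns}, that is, for every compact convex set $F\subset\R^m$ with $0\in{\rm int}\,F$; no symmetry or smoothness is needed. Let $\rho_F(x):=\inf\{t\ge0\,|\,x\in tF\}$ be the gauge of $F$, so that $\rho_F(a-b)$ is the minimal time needed to reach $a$ from $b$. Define the {\em maximal mean distance}
\begin{equation}\label{M}
M(F):=\sup\Big\{\sum_{i,j=1}^n\mu_i\mu_j\,\rho_F(a_i-a_j)\;\Big|\;n\ge1,\;a_i\in F,\;\mu_i\ge0,\;\sum_{i=1}^n\mu_i=1\Big\}.
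\end{equation}
It is invariant under invertible linear maps. We prove in Theorem~\ref{iso}, together with a stability estimate, that for $m\ge2$
\begin{equation}\label{intro2}
M(F)\ge c_m,\;\mbox{ with equality if and only if $F$ is an ellipsoid centered at the origin}.
\end{equation}

Earlier work on the star Steiner ratio treats particular norms. Fekete and Meijer \cite{fm} proved the upper bound $\sqrt2$ for the Euclidean norm and found the ratio of the rectilinear norm in dimensions two and three. Giarlotta and Ursino \cite{gu} extended the latter result to the value $2-1/m$ for $\ell_1^m$. Dumitrescu, T\'oth and Xu \cite{dtx} lowered the Euclidean bounds to $1.3631$ for $m=2$ and $1.3833$ for $m=3$; see \cite{jung} for a report of further improvements in the plane, down to $4/3$. The Euclidean value $c_m$ is conjectured in \cite{fm,dtx}. Since it is needed to show that \eqref{intro1} is attained, a proof is included in Section~5. The principal contribution of this paper is the comparison of {\em all} norms.

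The value of \eqref{M} for the Euclidean ball goes back to Bj\"orck \cite{bj}; for related energy integrals on Banach spaces see \cite{wolf}. The closest results to \eqref{intro2} known to us are those of Arias-de-Reyna, Ball and Villa \cite{abv} and of Gluskin and Milman \cite{gm}. They concern points distributed uniformly in the {\em solid} unit ball, for which rearrangement inequalities show that the Euclidean norm is extremal. The resulting lower bound is smaller than $c_m$; in the plane it is $128/(45\pi)$, which is less than one. The measure that is extremal in \eqref{intro2} is singular, and we construct its counterpart on $F$ in a different way. We use Minty's parametrization \cite{minty} of the duality mapping and exploit its invariance under the group $O(m,m)$. A fixed point argument in this group removes the first spherical harmonic, much as in Hersch's balancing argument for eigenvalues \cite{hersch}. A spectral gap takes care of the other harmonics.

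Section~2 collects the tools. Section~3 relates exact decoupling to the maximal mean distance. Section~4 proves \eqref{intro2}, and Section~5 proves \eqref{intro1}. Section~6 deals with the largest constants and with infinite-dimensional spaces.

Throughout, $|\cdot|$ is the Euclidean norm, $\sigma$ is the uniform probability measure on $\SS^{m-1}$, and $m\ge2$. For a Banach space $X$ with closed unit ball $\B$ we write $M(X)$ for the quantity \eqref{M} with $F=\B$.

\section{Tools of Convex and Harmonic Analysis}

Let $F\subset\R^m$ be a dynamics, and let $\sigma_F(\xi):=\max_{x\in F}\la x,\xi\ra$ be its support function. For $p=(z,y)\in\R^m\times\R^m$ put $x(p):=z+y$ and $\xi(p):=z-y$. We equip $\R^m\times\R^m$ with the indefinite form
\begin{equation}\label{form}
[p,p']:=\la z,z'\ra-\la y,y'\ra=\tfrac12\big(\la x(p),\xi(p')\ra+\la x(p'),\xi(p)\ra\big).
\end{equation}
In these coordinates the graph of the duality mapping of $F$ is the cone
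$$
G:=\big\{p\;\big|\;\xi(p)\in\partial\big(\tfrac12\rho_F^2\big)(x(p))\big\}.
$$
The first lemma is Minty's parametrization \cite{minty}; see also \cite{aa}.

\begin{Lemma}\label{minty}{\bf (graph of the duality mapping).} The following assertions hold:

{\bf (i)} $[p,p]=\rho_F(x(p))^2=\sigma_F(\xi(p))^2$ for $p\in G$. In particular, there is $C>0$ such that $|z|+|y|\le C\sqrt{[p,p]}$ for all $p=(z,y)\in G$.

{\bf (ii)} $[p-p',p-p']\ge0$ for $p,p'\in G$, and $G$ is the graph of a nonexpansive mapping $N_0\colon\R^m\to\R^m$.
\end{Lemma}
{\bf Proof.} The conjugate of $\frac12\rho_F^2$ is $\frac12\sigma_F^2$. Hence on $G$ we have $\frac12\rho_F(x)^2+\frac12\sigma_F(\xi)^2=\la x,\xi\ra\le\rho_F(x)\sigma_F(\xi)$, which gives the equalities in (i). The estimate follows because $\rho_F$ and $\sigma_F$ dominate positive multiples of $|\cdot|$. The inequality in (ii) is the monotonicity of the subdifferential, and it says that $|y-y'|\le|z-z'|$. Finally, for any $z$ the minimizer $x$ of $\frac12\rho_F(x)^2+\frac12|x-2z|^2$ gives the point $(z,x-z)\in G$. \h

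Next consider the bounded odd function $K(t):=2^{m-1}\,{\rm sgn}(t)\,|t|^{m-2}$ on $[-1,1]$. For $f,g\in L^2(\sigma;\R^m)$ define the symmetric bilinear form
$$
\mathcal K(f,g):=\iint K(\la u,\theta\ra)\,\la f(u),g(\theta)\ra\,d\sigma(u)\,d\sigma(\theta).
$$

\begin{Lemma}\label{chord}{\bf (directions of random chords).} The following assertions hold:

{\bf (i)} For continuous $f,g\colon\SS^{m-1}\to\R^m$ we have
$$
\iint\Big\la f(u)-f(v),\,g\Big(\frac{u-v}{|u-v|}\Big)\Big\ra\,d\sigma(u)\,d\sigma(v)=\mathcal K(f,g).
$$
Moreover, $\int\la u,\theta\ra K(\la u,\theta\ra)\,d\sigma(\theta)=c_m$ for every $u\in\SS^{m-1}$.

{\bf (ii)} If $\int f(u)u^T\,d\sigma(u)=0$, then
$$
\mathcal K(f,f)\le\tau c_m\int|f|^2\,d\sigma,\;\mbox{ where }\;\tau:=\frac{|m-3|}{2m-1}<\frac12.
$$
\end{Lemma}
{\bf Proof.} Fix $u$ and put $\theta=(u-v)/|u-v|$. If $\psi\in[0,\pi/2)$ is the angle between $u$ and $\theta$, then the angle between $u$ and $v$ is $\pi-2\psi$. Since $2\sin^{m-2}2\psi=2^{m-1}\cos^{m-2}\psi\,\sin^{m-2}\psi$, the law of $\theta$ has density $2^{m-1}\la u,\theta\ra^{m-2}$ with respect to $\sigma$ on the hemisphere $\la u,\theta\ra>0$. The pair $(v,-\theta)$ has the same law as $(u,\theta)$, and the first identity follows. Taking $f(u)=g(u)=u$ and using rotation invariance gives the second.

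By the Funk--Hecke theorem \cite{gr}, the operator with kernel $K(\la u,\theta\ra)$ multiplies the spherical harmonics of degree $k$ by a number $\lambda_k$. We have $\lambda_k=0$ for even $k$, and $\lambda_1=c_m$ by (i). For odd $k$, the number $\lambda_k$ equals a constant independent of $k$ times the value at $s=m-2$ of
$$
\int_0^1t^sP_k(t)(1-t^2)^{\frac{m-3}2}dt=\frac{\sqrt\pi\;\Gamma(s+1)\,\Gamma\big(\frac{m-1}2\big)}{2^{s+1}\,\Gamma\big(\frac{s-k}2+1\big)\,\Gamma\big(\frac{s+k+m}2\big)}.
$$
Here $P_k$ is the Legendre polynomial of dimension $m$ with $P_k(1)=1$. This classical formula follows for $s>k-1$ from Rodrigues' formula and $k$ integrations by parts, and for $s>-1$ by analytic continuation. It yields
$$
\lambda_{k+2}=\frac{m-2-k}{2m-2+k}\,\lambda_k\;\mbox{ for odd }\;k.
$$
Hence $|\lambda_k|\le|\lambda_3|=\tau c_m$ for all $k\ne1$. The assumption in (ii) says that the coordinates of $f$ have no component of degree one, and so (ii) follows. \h

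We shall also use three classical facts.

First, the Euclidean distance is of {\em negative type} \cite{sch}: $\sum_{i,j}\eta_i\eta_j|a_i-a_j|\le0$ whenever $\sum_i\eta_i=0$, and likewise for compactly supported signed measures of total mass zero. The convex function $\int|\cdot-v|\,d\sigma(v)$ equals $c_m$ on $\SS^{m-1}$ and is therefore at most $c_m$ on the ball. Applying negative type to $\mu-\sigma$, where $\mu$ is a probability measure on the ball, recovers Bj\"orck's result \cite{bj}
\begin{equation}\label{bjorck}
M(\ell_2^m)=c_m.
\end{equation}
In particular, $c_m\ge c_2=4/\pi>5/4$.

Second, Ptolemy's inequality for the four points $0,a,b,c$ gives
\begin{equation}\label{ptolemy}
\big|\,|b|\,|a-c|-|a|\,|b-c|\,\big|\le|c|\,|a-b|.
\end{equation}

Third, for $u_0\in\SS^{m-1}$ and $0\le r\le2$ we have \cite[Lemma~2.3]{ball}
\begin{equation}\label{cap}
\sigma\big(\{u\;|\;|u-u_0|\le r\}\big)\ge\tfrac12(r/2)^{m-1}.
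\end{equation}

\section{Exact Decoupling of the Generalized Heron Problem}

We first show that the worst case for exact decoupling occurs for point targets and a finite constraint set.

\begin{Proposition}\label{exact}{\bf (characterization of the decoupling constant).} For any Banach space $X$, the constant $\kappa(X)$ is the least number $\kappa$ such that
\begin{equation}\label{star}
\min_{1\le k\le n}\sum_{i=1}^n\mu_i\|a_i-a_k\|\le\kappa\sum_{i=1}^n\mu_i\|a_i\|
\end{equation}
for all $n$, all $a_1,\ldots,a_n\in X$ and all weights $\mu_i>0$. We have $1\le\kappa(X)\le2$, and the decoupling is exact for all data whenever $\kappa\ge\kappa(X)$. If $\kappa>\kappa(X)$, then $(z,w_1,\ldots,w_n)$ solves \eqref{dec} if and only if $w_1=\cdots=w_n=z$ and $z$ solves \eqref{heron}.
\end{Proposition}
{\bf Proof.} Let $\kappa_0$ be the least constant in \eqref{star}. Choosing $a_k$ of least norm gives $\kappa_0\le2$, and the pair $0,a$ with equal weights gives $\kappa_0\ge1$. Taking $w_i=z\in\Omega$ shows that the infimum in \eqref{dec} never exceeds the one in \eqref{heron}.

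Given $z\in X$ and $w_i\in\Omega$, apply \eqref{star} to $a_i=w_i-z$. Since distance functions are nonexpansive, we obtain an index $k$ with
$$
D(w_k)\le\sum_{i=1}^n\mu_i\big[d(w_i;\Omega_i)+\|w_i-w_k\|\big]\le\sum_{i=1}^n\mu_i\big[d(w_i;\Omega_i)+\kappa_0\|w_i-z\|\big].
$$
This proves exactness for $\kappa\ge\kappa_0$. For $\kappa>\kappa_0$ it also shows that a solution of \eqref{dec} must have $w_i=z$ for all $i$, which gives the assertion about solutions.

Conversely, suppose that the decoupling with parameter $\kappa$ is exact for $\Omega=\{a_1,\ldots,a_n\}$ and $\Omega_i=\{a_i\}$. Evaluating \eqref{dec} at $z=0$ and $w_i=a_i$ gives \eqref{star}. Hence $\kappa(X)=\kappa_0$. \h

A point with a rational weight can be replaced by a cluster of equally weighted points. Thus the same constant results if only equal weights are allowed, as in \cite{fm,dtx}.

The next proposition compares $\kappa(X)$ with $M(X)$. The averaging in its second part is a variant of an argument of \cite{dtx}.

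\begin{Proposition}\label{comp}{\bf (decoupling constant and maximal mean distance).} Every Banach space $X$ satisfies
$$
M(X)\le\kappa(X)\le1+\frac1{3-M(X)}.
$$
\end{Proposition}
{\bf Proof.} Fix $a_1,\ldots,a_n\in\B$ and maximize $\sum_{i,j}\mu_i\mu_j\|a_i-a_j\|$ over the simplex. By the multiplier rule, $\sum_i\mu_i\|a_i-a_k\|$ equals the maximal value for every $k$ with $\mu_k>0$. Discard the other points and apply \eqref{star}. This gives $M(X)\le\kappa(X)$.

For the second inequality, let $\sum_i\mu_i=\sum_i\mu_i\|a_i\|=1$, and suppose that the left-hand side $\gamma$ of \eqref{star} exceeds one. Then $r_i:=\|a_i\|\ge\gamma-1>0$ by the triangle inequality. With $u_i:=a_i/r_i$ we get
$$
\|a_i-a_j\|\le|r_i-r_j|+\min\{r_i,r_j\}\|u_i-u_j\|\le r_i+r_j-(\gamma-1)\big(2-\|u_i-u_j\|\big).
$$
Averaging with the weights $\mu_i\mu_j$ yields $\gamma\le2-(\gamma-1)(2-M(X))$, which is the claimed bound. \h

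\section{An Affine Isoperimetric Inequality for Mean Distances}

Fix a dynamics $F\subset\R^m$, and let $G$ be the cone from Section~2. For a real $m\times m$ matrix $S$ define
$$
T_S:=\exp\begin{pmatrix}0&S^T\\ S&0\end{pmatrix}.
$$
This linear transformation of $\R^m\times\R^m$ preserves the form \eqref{form}. In general it is not induced by a linear change of variables in $\R^m$, and this extra freedom is what allows us to impose $m^2$ balancing conditions.

\begin{Lemma}\label{balance}{\bf (balanced position).} For every $S$, the cone $T_SG$ is the graph of a nonexpansive, positively homogeneous mapping $N_S\colon\R^m\to\R^m$ with $|N_S(u)|<1$ on $\SS^{m-1}$. Put
\begin{equation}\label{weight}
w_S(u):=\min\big\{2,\;(1-|N_S(u)|^2)^{-1/2}\big\}\in[1,2],\quad u\in\SS^{m-1}.
\end{equation}
Then there is a matrix $S$ such that
\begin{equation}\label{bal}
\Phi(S):=\int w_S(u)\,N_S(u)\,u^T\,d\sigma(u)=0.
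\end{equation}
\end{Lemma}
{\bf Proof.} Take a singular value decomposition $Se_i=s_if_i$, with $s_i\ge0$ and orthonormal bases $(e_i)$ and $(f_i)$. Use the coordinates $z_i=\la z,e_i\ra$ and $y_i=\la y,f_i\ra$. Then $(z',y')=T_S(z,y)$ is given by
\begin{equation}\label{boost}
z_i'=z_i\cosh s_i+y_i\sinh s_i,\qquad y_i'=z_i\sinh s_i+y_i\cosh s_i.
\end{equation}
Thus $z'=A_Sz+B_Sy$, where the blocks $A_S,B_S$ of $T_S$ depend continuously on $S$, the block $A_S$ is invertible, and $\|A_S^{-1}B_S\|=\max_i\tanh s_i<1$. By Lemma~\ref{minty}(ii) and the contraction principle, the equation
$$
z=A_S^{-1}z'-A_S^{-1}B_SN_0(z)
$$
has a unique solution $z$, which depends continuously on $(S,z')$. Therefore $T_SG$ is the graph of a positively homogeneous mapping $N_S$ defined on all of $\R^m$, and $N_S(u)$ is jointly continuous in $(S,u)$. Since $T_S$ preserves \eqref{form}, Lemma~\ref{minty} shows that $N_S$ is nonexpansive and that $1-|N_S(u)|^2>0$ for unit vectors $u$. In particular, $\Phi$ is continuous.

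Let $|u|=1$ and $p=(z,y):=T_S^{-1}(u,N_S(u))\in G$. Then $[p,p]\le1$, so $|z|+|y|\le C$ with the constant $C$ of Lemma~\ref{minty}(i), which does not depend on $S$. Subtracting the two equations in \eqref{boost} gives
$$
\big|\la u,e_i\ra-\la N_S(u),f_i\ra\big|=e^{-s_i}|z_i-y_i|\le Ce^{-s_i}.
$$
Using $1\le w_S\le2$ and $\int\la u,e_i\ra^2d\sigma=1/m$, we obtain
$$
{\rm tr}\big(S^T\Phi(S)\big)=\sum_{i=1}^ms_i\int w_S(u)\la N_S(u),f_i\ra\la u,e_i\ra\,d\sigma(u)\ge\sum_{i=1}^ms_i\Big(\frac1m-2Ce^{-s_i}\Big)\ge\frac1m\sum_{i=1}^ms_i-2Cm.
$$
The right-hand side is positive on any sphere of radius larger than $2Cm^2$ in the Hilbert--Schmidt norm. A continuous vector field that points strictly outward on a sphere vanishes somewhere inside it, by Brouwer's theorem. This proves \eqref{bal}. \h

We measure the deviation of $F$ from an ellipsoid by
$$
\Delta(F):=\min\big\{t\ge1\;\big|\;E\subset F\subset tE\;\mbox{ for some ellipsoid $E$ centered at the origin}\big\}.
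$$
When $F$ is the unit ball of a space $X$, this is the Banach--Mazur distance $\Delta(X)$ from $X$ to $\ell_2^m$.

\begin{Theorem}\label{iso}{\bf (ellipsoids minimize the maximal mean distance).} Let $m\ge2$, and let $F\subset\R^m$ be compact and convex with $0\in{\rm int}\,F$. Then
\begin{equation}\label{stab}
M(F)\ge c_m\Big[1+\frac1m\Big(\frac{\Delta(F)-1}{4\Delta(F)+4}\Big)^{m+1}\Big].
\end{equation}
In particular, $M(F)\ge c_m$, with equality if and only if $F$ is an ellipsoid centered at the origin.
\end{Theorem}
{\bf Proof.} Choose $S$ as in Lemma~\ref{balance}, and write $N=N_S$ and $w=w_S$. For $u\in\SS^{m-1}$ put
$$
Z(u):=w(u)u,\qquad Y(u):=w(u)N(u),\qquad p(u):=T_S^{-1}\big(Z(u),Y(u)\big)\in G.
$$
Let $f(u):=x(p(u))$ and $g(u):=\xi(p(u))$. By \eqref{weight} we have $[p(u),p(u)]=w(u)^2(1-|N(u)|^2)\le1$. Hence Lemma~\ref{minty}(i) gives
$$
f(u)\in F\;\mbox{ and }\;\sigma_F(g(u))\le1\;\mbox{ for all }\;u\in\SS^{m-1}.
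$$
The second property means that $\rho_F\ge\la\cdot,g(\theta)\ra$ for every $\theta\in\SS^{m-1}$. The image of $\sigma$ under $f$ is a weak limit of finitely supported probability measures on $F$. Together with Lemma~\ref{chord}(i), this yields
$$
M(F)\ge\iint\rho_F\big(f(u)-f(v)\big)\,d\sigma(u)\,d\sigma(v)\ge\mathcal K(f,g).
$$
The kernel of $\mathcal K$ is symmetric, so we may replace $\la f(u),g(\theta)\ra$ by its symmetrization in $(u,\theta)$. By \eqref{form} and the invariance of the form under $T_S$, this symmetrization equals
$$
[p(u),p(\theta)]=\la Z(u),Z(\theta)\ra-\la Y(u),Y(\theta)\ra.
$$
Therefore
\begin{equation}\label{split}
M(F)\ge\mathcal K(Z,Z)-\mathcal K(Y,Y).
\end{equation}

We estimate the two terms separately. Since $w\ge1$, we have $w(u)w(\theta)\ge w(u)+w(\theta)-1$. Also $tK(t)\ge0$ for all $t$. Hence Lemma~\ref{chord}(i) gives
$$
\mathcal K(Z,Z)=\iint\la u,\theta\ra K(\la u,\theta\ra)\,w(u)w(\theta)\,d\sigma(u)\,d\sigma(\theta)\ge c_m\int(2w-1)\,d\sigma.
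$$
The balancing condition \eqref{bal} allows us to apply Lemma~\ref{chord}(ii) to $Y$. Thus \eqref{split} implies that
\begin{equation}\label{deficit}
\frac{M(F)}{c_m}-1\ge\int\big[2(w-1)-\tau w^2|N|^2\big]\,d\sigma.
\end{equation}

We claim that the integrand is at least $(1-2\tau)|N|^2$. If $|N|^2\le3/4$, then $w=(1-|N|^2)^{-1/2}\le2$, so $w^2|N|^2=w^2-1$ and $w-1\ge|N|^2/2$. In this case the integrand equals
$$
(w-1)\big(2-\tau(w+1)\big)\ge\big(1-\tfrac32\tau\big)|N|^2.
$$
If $|N|^2>3/4$, then $w=2$ and the integrand equals $2-4\tau|N|^2\ge(2-4\tau)|N|^2$. This proves the claim. Since $1-2\tau\ge1/(2m-1)$, we conclude that
\begin{equation}\label{L2}
\frac{M(F)}{c_m}-1\ge\frac1{2m-1}\int|N|^2\,d\sigma.
\end{equation}

It remains to compare $N$ with $\Delta(F)$. Let $\delta<1$ be the maximum of $|N|$ on $\SS^{m-1}$. Since $N$ is nonexpansive, $|N|\ge\delta/2$ on a cap of radius $\delta/2$. By \eqref{cap},
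\begin{equation}\label{L2sup}
\int|N|^2\,d\sigma\ge2(\delta/4)^{m+1}.
\end{equation}
Consider the linear surjection $\pi(z,y):=x\big(T_S^{-1}(z,y)\big)$ onto $\R^m$. Its kernel has dimension $m$, and $|z|=|y|$ on it by \eqref{form}. Hence the kernel has the form $\{(-Oy,y)\,|\,y\in\R^m\}$ with an orthogonal matrix $O$. It follows that $\pi(z,y)=L(z+Oy)$ with an invertible matrix $L$.

Every $x\ne0$ equals $\pi(z,y)$ for some $(z,y)\in T_SG$, because $\frac12\rho_F^2$ is subdifferentiable at $x$. For this pair we have $\rho_F(x)^2=|z|^2-|y|^2$ and $|y|\le\delta|z|$. Since $|z|-|y|\le|L^{-1}x|\le|z|+|y|$, we obtain
$$
\frac{1-\delta}{1+\delta}\le\frac{|L^{-1}x|^2}{\rho_F(x)^2}\le\frac{1+\delta}{1-\delta}.
$$
Thus $\Delta(F)\le(1+\delta)/(1-\delta)$, that is, $\delta\ge(\Delta(F)-1)/(\Delta(F)+1)$. Combining this with \eqref{L2} and \eqref{L2sup} proves \eqref{stab}. For a centered ellipsoid, $M(F)=c_m$ by \eqref{bjorck}. \h

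\section{Extremal Norms for the Generalized Heron Problem}

Proposition~\ref{comp} and Theorem~\ref{iso} show that $\kappa(X)>c_m$ for every non-Euclidean space of dimension $m$. To conclude that the Euclidean norm is the best one, we must check that it attains $c_m$. We do this by showing that a worst configuration for \eqref{star} with prescribed directions lies on a sphere.

\begin{Proposition}\label{euclid}{\bf (attainment of the lower bound).} For $m\ge2$ we have $\kappa(\ell_2^m)\le c_m$.
\end{Proposition}
{\bf Proof.} Suppose that \eqref{star} fails with $\kappa=c_m$. Then no $a_i$ is zero, and after a small perturbation we may write $a_i=r_iu_i$ with $r_i>0$ and distinct unit vectors $u_i$. Keep the $u_i$ fixed. For a probability vector $\mu$ and positive radii $r$ put
$$
\ell_{ij}:=|r_iu_i-r_ju_j|,\quad U_i:=\sum_j\mu_j\ell_{ij},\quad V:=\sum_j\mu_jr_j,\quad R(\mu,r):=\min_{i:\,\mu_i>0}U_i/V.
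$$
Then $\gamma:=\sup R$ satisfies $5/4<c_m<\gamma\le2$. We write $\ell(\eta,\eta'):=\sum_{i,j}\ell_{ij}\eta_i\eta_j'$, and similarly for other matrices.

{\em Step 1: the supremum is attained.} Let $V=1$ and $R>5/4$. Then $r_i\ge U_i-1>1/4$ whenever $\mu_i>0$. Replace every radius by $\min\{r_i,3\}$, and let $1-\ve$ be the new value of $V$. At a point of positive weight that did not move, the new $U_i$ is at least $R-\ve\ge R(1-\ve)$. At a point that moved, it is at least $3-(1-\ve)\ge2\ge R(1-\ve)$. Thus $R$ does not decrease, and we may restrict $r$ to $[1/4,3]^n$. Since $R$ is upper semicontinuous, it has a maximizer $(\mu,r)$. Delete the indices with $\mu_i=0$. The radii are not all equal, since otherwise \eqref{bjorck} would give $\gamma\le c_m$.

{\em Step 2: optimality conditions.} The functions $U_i-\gamma V$ are smooth near $(\mu,r)$ and homogeneous in $\mu$, and their minimum has the local maximum $0$ at this point. Hence there is a probability vector $\nu$, supported on the indices with $U_i=\gamma V$, such that $\sum_i\nu_i\nabla(U_i-\gamma V)=0$. Differentiation in $\mu_i$ and in $r_i$ gives
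\begin{equation}\label{kkt}
\sum_j\nu_j\ell_{ij}=\gamma r_i,\qquad\sum_{j\ne i}(\mu_i\nu_j+\nu_i\mu_j)\frac{\ell_{ij}^2+r_i^2-r_j^2}{2r_i\ell_{ij}}=\gamma\mu_i.
\end{equation}
The fraction is a cosine, so the second equation implies that
\begin{equation}\label{dom}
\nu_i\ge(\gamma-1)\mu_i>0.
\end{equation}
Thus $U_i=\gamma V$ for all $i$. Put $b:=\sum_i\nu_ir_i$, and rescale the radii so that $bV=1$. By negative type, $\ell(\mu-\nu,\mu-\nu)=\gamma(b-V)\le0$. Equality would give $\ell(\mu-\nu,\eta)=0$ for every $\eta$ with zero sum, and then all radii would be equal. Together with \eqref{dom} this shows that
$$
\gamma-1\le b^2\le b<1.
$$
With $\alpha:=b\mu$ and $\omega_{ij}:=\alpha_i\nu_j+\nu_i\alpha_j$ we now have
\begin{equation}\label{norm}
\sum_j\alpha_j\ell_{ij}=\gamma,\quad\sum_j\nu_j\ell_{ij}=\gamma r_i,\quad\sum_j\alpha_j=\sum_j\nu_jr_j=b,\quad\sum_j\nu_j=\sum_j\alpha_jr_j=1.
\end{equation}
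Put $s_{ij}:=(r_i-r_j)/\ell_{ij}$ for $i\ne j$ and $s_{ii}:=0$. Multiplying the second equation in \eqref{kkt} by $2br_i$ and using \eqref{norm} gives the first of the identities
$$
\sum_j\omega_{ij}s_{ij}(r_i+r_j)=\gamma(r_i\alpha_i-\nu_i),\qquad\sum_j\omega_{ij}s_{ij}\ell_{ij}=\alpha_i(r_i-b)+\nu_i(br_i-1).
$$
The second one is immediate from \eqref{norm}. For $W_{ij}:=(1+b)(r_i+r_j)-\gamma\ell_{ij}$ and $\zeta:=\alpha-\nu$ they combine into
\begin{equation}\label{key}
\sum_j\omega_{ij}s_{ij}W_{ij}=\gamma b(1+r_i)\zeta_i.
\end{equation}

{\em Step 3: the matrix $W$.} Its entries are nonnegative because $\gamma\le1+b$. We claim that it is positive semidefinite. Given a vector $\eta$, put $A:=\sum_i\eta_i$ and $B:=\sum_ir_i\eta_i$, so that
$$
W(\eta,\eta)=2(1+b)AB-\gamma\,\ell(\eta,\eta).
$$
Negative type, with the origin added with weight $-A$, gives $\ell(\eta,\eta)\le2AB$. This settles the case $AB\ge0$. If $AB<0$, take $\eta'=s\alpha+t\nu$ with $sb+t=A$ and $s+tb=B$. By \eqref{norm} we have $\ell(\eta,\eta')=\ell(\eta',\eta')=\gamma(sA+tB)$. Since $\eta-\eta'$ has zero sum,
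$$
\ell(\eta,\eta)\le\ell(\eta',\eta')=\gamma\,\frac{2AB-b(A^2+B^2)}{1-b^2}\le\frac{2\gamma AB}{1-b}.
$$
As $\gamma^2/(1-b)\ge1+b$, the claim follows. It implies that
\begin{equation}\label{Wij}
0\le W_{ij}\le\sqrt{W_{ii}W_{jj}}=2(1+b)\sqrt{r_ir_j}\le\tfrac12(1+b)(1+r_i)(1+r_j).
\end{equation}

{\em Step 4: the contradiction.} Put $\Lambda:=\gamma\max_{i,j}|s_{ij}|>0$ and $\Gamma:=\frac12\sum_i(1+r_i)|\zeta_i|$. We have
\begin{equation}\label{range}
\Lambda\le2-\gamma<3/4\;\mbox{ and }\;\Lambda\le\Gamma\le1+b.
\end{equation}
Indeed, by \eqref{dom} the vector $\nu':=\nu-(\gamma-1)\mu$ is nonnegative with sum $2-\gamma$, and $\sum_k\nu_k'(\ell_{ik}-\ell_{jk})=\gamma(r_i-r_j)$. This gives the first bound. Next, the triangle inequality and \eqref{ptolemy} yield
$$
\big|(1+r_j)\ell_{ik}-(1+r_i)\ell_{jk}\big|\le(1+r_k)\ell_{ij}.
$$
Since $\sum_k\zeta_k\ell_{ik}=\gamma(1-r_i)$, summing against $\zeta_k$ gives $2\gamma|r_i-r_j|\le2\Gamma\ell_{ij}$, and so $\Lambda\le\Gamma$. The last bound in \eqref{range} follows from $|\zeta_i|\le\alpha_i+\nu_i$ and \eqref{norm}.

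Choose $\psi_i\in\{-1,1\}$ with $\psi_i\zeta_i=|\zeta_i|$. Multiply \eqref{key} by $\gamma\psi_i$, sum over $i$, and use $|\psi_i-\psi_j|=1-\psi_i\psi_j$. This gives
$$
2\gamma^2b\,\Gamma=\gamma\sum_{i,j}\alpha_i\nu_j(\psi_i-\psi_j)s_{ij}W_{ij}\le\Lambda\big[W(\alpha,\nu)-W(\psi\alpha,\psi\nu)\big],
$$
where products of vectors are taken componentwise. By \eqref{norm},
$$
W_0:=W(\alpha,\nu)=(1+b)(1+b^2)-\gamma^2,
$$
and $W_0\ge0$ by \eqref{Wij}. Step~3 also gives $-W(\psi\alpha,\psi\nu)\le\frac14W(\psi\zeta,\psi\zeta)\le\frac12(1+b)\Gamma^2$. Therefore
$$
2\gamma^2b\le\Lambda\,\Theta(\Gamma),\;\mbox{ where }\;\Theta(t):=\frac{W_0}t+\frac{1+b}2\,t.
$$
The function $\Theta$ is convex. By \eqref{range}, the last inequality thus remains true with $\Gamma$ replaced by one of the endpoints $\Lambda$ and $1+b$.

The endpoint $\Lambda$ gives
$$
\tfrac{25}{16}(1+2b)<\gamma^2(1+2b)\le(1+b)\big(1+b^2+\tfrac12\Lambda^2\big)\le(1+b)\big(\tfrac{41}{32}+b^2\big).
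$$
This is impossible: the last expression is convex in $b\in[0,1]$ and is smaller than the first at both $b=0$ and $b=1$. For the endpoint $1+b$ we use $\gamma^2>3/2$ to get
$$
(1+b)\,\Theta(1+b)\le\tfrac52b(1+b)+\tfrac32b^3\le\tfrac{13}4b(1+b).
$$
Then $3<2\gamma^2\le\frac{13}4\Lambda<\frac{39}{16}$, which is again impossible. \h

We can now state the main result on the Heron problem.

\begin{Theorem}\label{main}{\bf (Euclidean norms are the unique minimizers of the decoupling constant).} Let $X$ be a real normed space of dimension $m\ge2$. Then
$$
\kappa(X)\ge c_m\Big[1+\frac1m\Big(\frac{\Delta(X)-1}{4\Delta(X)+4}\Big)^{m+1}\Big],
$$
and the following assertions are equivalent:

{\bf (i)} The norm of $X$ comes from an inner product.

{\bf (ii)} $\kappa(X)=c_m$.

{\bf (iii)} Problems \eqref{heron} and \eqref{dec} with $\kappa=c_m$ have the same infimum for all $n$, all weights, and all nonempty closed sets $\Omega,\Omega_1,\ldots,\Omega_n\subset X$.
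\end{Theorem}
{\bf Proof.} The estimate follows from Proposition~\ref{comp} and Theorem~\ref{iso}. It shows that (ii) implies (i), and the converse follows from Proposition~\ref{euclid}. By Proposition~\ref{exact}, assertion (iii) means that $\kappa(X)\le c_m$, which by the estimate is equivalent to (ii). \h

\section{Largest Constants and Infinite-Dimensional Spaces}

At the other end of the scale, the volume argument that Danzer and Gr\"unbaum \cite{dg} used for antipodal sets gives the exact maximum of $M$ over all norms and nearly determines the maximum of $\kappa$.

\begin{Proposition}\label{upper}{\bf (largest constants in a given dimension).} Every normed space $X$ of dimension $m$ satisfies
$$
M(X)\le2-\frac2{2^m}\;\mbox{ and }\;\kappa(X)\le2-\frac2{2^m+2}.
$$
Moreover, $\kappa(\ell_\infty^m)\ge M(\ell_\infty^m)=2-2/2^m$.
\end{Proposition}
{\bf Proof.} Let $0<\|z\|\le2$. A chord of $\B$ parallel to $z$ has length $l\le2$ in the norm of $X$. It meets its translate by $z$ in a segment of length $\max\{l-\|z\|,0\}\le l(1-\|z\|/2)$. Integration over these chords gives
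$$
{\rm vol}\big(\B\cap(\B+z)\big)\le(1-\|z\|/2)\,{\rm vol}\,\B.
$$
For $a_i\in\B$ and a probability vector $\mu$, the function $\varphi:=\sum_i\mu_i{\bf 1}_{a_i+\B}$ vanishes outside $2\B$ and has integral ${\rm vol}\,\B$. By the Cauchy--Schwarz inequality,
$$
2^{-m}\,{\rm vol}\,\B\le\int\varphi^2\le{\rm vol}\,\B\sum_{i,j}\mu_i\mu_j\big(1-\|a_i-a_j\|/2\big).
$$
This is the bound for $M(X)$. It is attained in $\ell_\infty^m$ by the vertices of the cube with equal weights. The bounds for $\kappa$ follow from Proposition~\ref{comp}. \h

Following Kottman \cite{ko}, we call $X$ {\em $P$-convex} if there are $n\ge2$ and $\ve>0$ such that $\B$ contains no $n$ points with mutual distances larger than $2-\ve$. The interpolation inequality used in the next proof is well known; see \cite{ww,no}.

\begin{Proposition}\label{inf}{\bf (decoupling in infinite dimensions).} Let $X$ be an infinite-dimensional Banach space. The following assertions hold:

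{\bf (i)} $\sqrt2\le\kappa(X)\le2$, and $\kappa(X)<2$ if and only if $X$ is $P$-convex.

{\bf (ii)} If $X$ is an $L^p$-space with $1\le p<\infty$, then $\kappa(X)=2^{\max\{1/p,\,1-1/p\}}$.
\end{Proposition}
{\bf Proof.} The lower bound in (i) follows by applying Theorem~\ref{main} to subspaces of growing dimension. By Proposition~\ref{comp}, we have $\kappa(X)=2$ if and only if $M(X)=2$. If $X$ is not $P$-convex, equal weights on $n$ points give $M(X)\ge(1-1/n)(2-\ve)$ for all $n$ and $\ve$, so $M(X)=2$. Conversely, let $M(X)=2$ and fix $n$ and $\ve$. Choose a finitely supported probability measure on $\B$ whose mean distance exceeds $2-\ve/n^2$. By Markov's inequality, $n$ independent points drawn from it have mutual distances larger than $2-\ve$ with positive probability. Thus $X$ is not $P$-convex.

To prove (ii), put $C_p:=2^{\max\{1/p,\,1-1/p\}}$. For a probability vector $\nu$, the operator $(t_i)\mapsto(t_i-t_k)$ from $L^p(\nu)$ to $L^p(\nu\otimes\nu)$ has norm at most $2$ for $p=1,\infty$ and at most $\sqrt2$ for $p=2$. The Riesz--Thorin theorem and integration give
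$$
\sum_{i,k}\nu_i\nu_k\|a_i-a_k\|^p\le C_p^p\sum_i\nu_i\|a_i\|^p\;\mbox{ for all }\;a_i\in X.
$$
In \eqref{star} we may assume that $r_i:=\|a_i\|>0$ for all $i$. After scaling the weights, we may also assume that $\nu_i:=\mu_ir_i^{1-p}$ is a probability vector. H\"older's inequality then yields
$$
\sum_k\nu_k\sum_i\mu_i\|a_i-a_k\|=\sum_{i,k}\nu_i\nu_k\,r_i^{p-1}\|a_i-a_k\|\le C_p\sum_i\nu_ir_i^p=C_p\sum_i\mu_ir_i.
$$
Hence $\kappa(X)\le C_p$. On the other hand, $X$ contains every $\ell_p^k$ isometrically. It therefore contains arbitrarily many unit vectors with mutual distances $2^{1/p}$ (disjointly supported vectors), and arbitrarily many with mutual distances $2^{1-1/p}$ (Rademacher vectors). Thus $\kappa(X)\ge M(X)\ge C_p$. \h

We close with one extension and two limitations of these results.

\begin{Remark}{\bf (extensions and open questions).}
{\rm

{\bf (i)} The proof of exactness in Proposition~\ref{exact} uses only that the functions $d(\cdot;\Omega_i)$ are nonexpansive. Hence $\kappa(X)$ is also the sharp penalty parameter for decoupling any weighted sum of nonexpansive functions over an arbitrary nonempty set.

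{\bf (ii)} The minimum of $\kappa$ in dimension $m$ is determined exactly, but the maximum is only confined to the interval given by Proposition~\ref{upper}. We expect it to be $2-2/2^m$, but we have not proved this.

{\bf (iii)} Theorem~\ref{iso} covers asymmetric dynamics, whereas Theorem~\ref{main} is proved only for norms, because the proof of $M(X)\le\kappa(X)$ uses the symmetry of the distance. We do not know whether centered ellipsoids also minimize the analogous constant for the minimal time version of \eqref{heron} with asymmetric $F$.}
\end{Remark}

\end{document}
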